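# On the Limits of Aggregating Nearest Neighbor Classifiers with Global Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Chaudhuri and Murthy combined k-nearest neighbor classifiers by averaging either posterior estimates or Bayesian strength functions over k, using the same weights for all test cases. This article studies how far these two rules can be improved by changing the nonnegative weights and the prior. We consider two-class problems in $\mathbb R^d$ with Euclidean distance, a margin condition, smoothness $\beta$ and tail index $\nu$. We work in the range $\rho=(1+d/\nu-d/\beta)/2>0$, where a single k is not rate optimal.

We construct one distribution on which weighted posteriors, even with oracle weights, cannot beat the worst-case convergence exponent of a single k. Weighted strengths with explicit nonrandom weights always beat it. With a suitable fixed prior whose density behaves like a power near $1/2$, they can attain the minimax rate if and only if $\rho<1/4$. For $\rho\ge1/4$, every such prior loses a power of the sample size, again even with oracle weights.

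**Index Terms :** Bayesian strength function, excess risk, heavy tails, lower bounds, minimax rate, prior distribution, weighted averaging.

## 1 Introduction

A k-nearest neighbor classifier built from N labeled observations faces two conflicting demands. Where the classes are nearly balanced, it needs many neighbors to detect the better one. Where the data are sparse, only the first few neighbors can be trusted. A problem containing both kinds of regions has no good common value of k.

Ghosh, Chaudhuri and Murthy [6] took this as a reason to use all values of k together. For each k they computed the usual posterior estimate and a Bayesian strength function, and they classified by a weighted average of one of these measures. The two measures give the same decision for any fixed k. Their averages also performed alike in the experiments of [6], where the prior appeared to matter little. The weights in [6], however, are *global*: they do not vary with the test case. Can such an average do the work of a case specific choice of k?

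Earlier theory treats linear rules or local choices of k. Samworth [10] showed, under regularity conditions, that optimal nonnegative weights on the neighbors improve the constant in the excess risk but not its order. For densities that are not bounded below, Gadat, Klein and Marteau [5] and Cannings, Berrett and Samworth [3] studied values of k that depend on the local density. The work closest to ours is that of Zhao and Lai [12]. They found the worst-case rate of a single nonrandom k under a tail condition, showed that it can be slower than the minimax rate, and closed the gap with a local k. Balsubramani et al. [2] and Puchkin and Spokoiny [9] select the scale at each test case by significance tests. We know of no earlier analysis of the weighted strength rule in this setting.

We show that the two averages of [6] have different limits. In terms of an index $\rho>0$ defined in Section 2, weighted posteriors never improve the exponent of a single k, while weighted strengths always do. The reason is that a strength saturates, so each scale has bounded influence, while the noise from many small scales cancels. This can recover the full minimax rate, but for fixed priors of power type it does so exactly when $\rho<1/4$. The two lower bounds hold at one distribution that does not change with N, and simultaneously for all nonnegative weights. They therefore cover the cross-validated weights of [6] and any other way of learning global weights.

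Section 2 describes the discrimination measures and the class of problems. Section 3 contains the main results, and Section 4 works out some cases. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Discrimination measures and benchmark rates

### 2.1 Posterior probability and Bayesian strength

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. Let $T_k(x)$ be the sum of the labels of the k nearest neighbors of x in Euclidean distance. For two classes, both rules of [6] have the form

$$f_\omega(x)=\operatorname{sign}\sum_{k=1}^{N-1}\omega(k)\,\psi_k(T_k(x)).$$

Throughout, the weights $\omega(k)$ are nonnegative, not all zero, and free of x. A zero sum may be resolved in any way.

The *weighted posterior* rule has $\psi_k(y)=y/k$. It includes every linear vote with nonincreasing nonnegative weights on the first $N-1$ neighbors.

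For the *weighted strength* rule, treat the k labels as independent with a common mean $\theta$, and give $\theta$ a symmetric prior density $\pi$ on $[-1,1]$. Thus $\theta=0$ corresponds to class probability $1/2$. The difference between the strengths of the two classes is

$$\psi_k(y)=P_\pi(\theta>0\mid T_k=y)-P_\pi(\theta<0\mid T_k=y).$$

We call $\pi$ *regular* if it does not depend on N and, for some $s>0$, lies between two positive multiples of $|\theta|^{s-1}$ near zero. Examples are the symmetric beta priors and

$$\pi_s(\theta)=\tfrac s2|\theta|^{s-1},\qquad 0<s\le1.$$

The uniform prior used in [6] is $\pi_1$. We need a quantitative form of the sharpening property established there.

**Theorem 2.1 :** *For a regular prior, $\psi_k$ is odd and strictly increasing. There are constants $C_1,C_2$ such that, for all k and $y=z\sqrt k\ge0$,*

$$1-\psi_k(y)\le C_1e^{-z/4},\qquad \psi_k(y)\le C_2\,z\,e^{2z^2}.$$

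*For $\pi_s$ one may take $C_1=C/s$ and $C_2=Cs$, where C is an absolute constant.*

Define the *slope* $\varepsilon(\pi)=\sup_{k,\,y>0}\sqrt k\,\psi_k(y)/y$. For every $z_0>0$ it is at most $\max\{1/z_0,\;C_2e^{2z_0^2}\}$. Hence it is finite, and $\varepsilon(\pi_s)\to0$ as $s\to0$.

### 2.2 A class of problems and its minimax rate

Let $\mu$ be the law of X and $\eta(x)=E(Y\mid X=x)$. Given the training sample, the misclassification probability of a rule f exceeds the Bayes risk by

$$\mathcal E(f)=\int|\eta|\,I\{f\ne\operatorname{sign}\eta\}\,d\mu .$$

Fix $\alpha,\beta,\nu>0$, and a constant L that is sufficiently large in terms of $d,\alpha,\beta,\nu$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **(A1)** $\mu\{0<|\eta|\le t\}\le Lt^\alpha$ for all $t>0$.
- **(A2)** For $\mu$-almost every x, $\big|E\{\eta(X)\mid\|X-x\|\}-\eta(x)\big|\le L\|X-x\|^\beta$ almost surely.
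- **(A3)** $\mu$ has a density, and $\mu\{\|x\|>R\}\le LR^{-\nu}$ for all $R>0$.

Condition (A1) is the usual margin condition (see [1]). Condition (A2) follows from Hölder continuity when $\beta\le1$. Like the averaged conditions of [4] and [12], it also accommodates second order smoothness. Put

$$\gamma=\frac{\nu}{\nu+d},\qquad \rho=\frac12\Big(1+\frac d\nu-\frac d\beta\Big),\qquad \frac1{r(t)}=\frac1\gamma+\frac{2(1-t)}{1+\alpha}\quad(0\le t\le1).$$

**We assume $\rho>0$ throughout.** The function r is strictly increasing. Write $r^*=r(\min\{\rho,1\})$, $\kappa(t)=2r(t)/(1+\alpha)$ and $\kappa^*=2r^*/(1+\alpha)$. For $0\le t\le\min\{\rho,1\}$, direct calculation gives

$$1-r(t)/\gamma=(1-t)\kappa(t),\qquad \kappa(t)\le\frac{2}{2+\alpha/\gamma+d/\beta}<1. \tag{1}$$

**Theorem 2.2 :** *(a) There is $c>0$ such that, for large N, every classifier f satisfies $\sup_{\mathcal P}E\,\mathcal E(f)\ge cN^{-r^*}$.*

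*(b) The weighted strength rule with $\omega(k)=1/\{k(k+1)\}$ and the N-dependent prior $\pi_s$, $s=N^{-10}$, satisfies $\sup_{\mathcal P}E\,\mathcal E(f_\omega)=O(N^{-r^*}\log^4N)$.*

This theorem is our yardstick, and its ideas are known. For $\beta=2$ and closely related assumptions, the exponents $r^*$ and $r(0)$ appear in [12], for the best classifier and the best single k respectively. In part (b), the prior makes $\psi_k$ negligible until the vote is highly significant. The average then imitates the rule of [2], which stops at the first significant k.

## 3 Aggregation with global weights

### 3.1 A lower bound for weighted posteriors

In the next theorem the infimum is inside the probability. The weights may thus be chosen with full knowledge of both the training sample and the distribution.

**Theorem 3.1 :** *There is a distribution $P_0\in\mathcal P$, not depending on N, under which the weighted posterior rules satisfy, for every $c>0$,*

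$$P\Big\{\inf_\omega\mathcal E(f_\omega)\ge N^{-r(0)-c}\Big\}\to1 .$$

*The ordinary nearest neighbor rule with $k=\lceil N^{\kappa(0)}\rceil$ has $\sup_{\mathcal P}E\,\mathcal E=O(N^{-r(0)})$.*

So $r(0)<r^*$ is the best possible exponent for weighted posteriors, and a single k already attains it.

### 3.2 Faster rates from weighted strengths

For an integer K and $0<m<1/2$, consider the weights

$$\omega(k)=\frac mk\Big(1+\log\frac Kk\Big)^{m-1}I\{k\le K\}. \tag{2}$$

**Theorem 3.2 :** *For every regular prior $\pi$ there are $\rho_-(\pi)\in(0,1/4)$ and $m\in(0,1/2)$, depending only on $\pi$ and $\alpha$, with the following property. If $t=\min\{\rho,\rho_-(\pi)\}$ and $K=\lceil N^{\kappa(t)}\rceil$, the weighted strength rule with weights (2) satisfies*

$$\sup_{\mathcal P}E\,\mathcal E(f_\omega)=O(N^{-r(t)}).$$

*These numbers can be chosen so that $\rho_-(\pi_s)\to1/4$ as $s\to0$.*

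Since $t>0$, this rule is polynomially better at $P_0$ than the oracle weighted posterior rule. This holds in particular for the uniform prior. When $\rho\le\rho_-(\pi)$, the rule attains the minimax rate with no logarithmic loss.

### 3.3 A lower bound for weighted strengths

Call a sequence $(\psi_k)$, not depending on N, *saturating* if each $\psi_k$ is odd, nondecreasing and bounded by one, $\psi_k(k)>0$, and

$$\inf\{\psi_k(y):k\ge1,\ y\ge z\sqrt k\}\to1\quad\text{as }z\to\infty .$$

By Theorem 2.1, every regular prior gives a saturating sequence. So does $\psi_k(y)=\operatorname{sign}y$, which yields a weighted majority vote of the k-nearest neighbor classifiers.

**Theorem 3.3 :** *For every saturating sequence there is $\rho_+<1/4$, depending only on that sequence, with the following property. If $\rho\ge\rho_+$, there is $c>0$ such that, under the distribution $P_0$ of Theorem 3.1,*

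$$P\Big\{\inf_\omega\mathcal E(f_\omega)\ge N^{-r^*+c}\Big\}\to1 .$$

Theorems 3.2 and 3.3 together give a sharp threshold.

**Corollary 3.1 :** *Let $\rho>0$. There exist a regular prior and global weights, possibly data dependent, for which the weighted strength rule has $\sup_{\mathcal P}E\,\mathcal E\le N^{-r^*+o(1)}$ if and only if $\rho<1/4$. In that case the order $N^{-r^*}$ is attained with nonrandom weights.*

The value $1/4$ has a simple informal explanation. Take $\rho<1$ and $K=N^{\kappa^*}$, and let $W(H)$ be the total weight on $k\ge Ke^{-H}$. At a point where $K\eta^2=e^H$, the strengths below $Ke^{-H}$ are mostly noise. Those above $Ke^{-\rho H}$ can all be wrong on a set that is too large to ignore. The scales in between must outweigh the wrong ones, which requires $W(H)\ge2W(\rho H)$. For $W(H)=H^m$, this means $\rho^m\le1/2$.

On the other hand, the noise decorrelates on the scale of $\log k$, so its variance is of order $\int_H^{\log K}(W')^2$. This stays bounded only if $m<1/2$. The two requirements are compatible exactly when $\rho<1/4$.

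## 4 Case studies

For Lipschitz regression functions on the line, $\rho=1/(2\nu)$. Weighted posteriors then miss the minimax exponent for every $\nu$. Weighted strengths with a suitable regular prior attain it exactly when $\nu>2$, which is when (A3) guarantees a finite variance. For $d=\beta=2$, the corresponding condition is $\nu>4$. Table 4.1 lists some values.

**Table 4.1 :** Convergence exponents when $\alpha=1$

| $d$ | $\beta$ | $\nu$ | $\rho$ | Best weighted posterior | Minimax | Minimax for some regular prior? |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1/2 | 1/3 | 2/5 | No |
| 1 | 1 | 2 | 1/4 | 2/5 | 4/9 | No |
| 1 | 1 | 3 | 1/6 | 3/7 | 6/13 | Yes |
| 3 | 2 | 3 | 1/4 | 1/3 | 4/11 | No |
| 3 | 2 | 4 | 1/8 | 4/11 | 8/21 | Yes |

In the rows marked "No", the best exponent for any given regular prior lies strictly between the two listed exponents.

## 5 Conclusions and discussion

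The strength function was introduced in [6] mainly as an aid to visualization, and the cheaper posterior was preferred for aggregation. For the problems studied here, the strength function is also the more powerful measure to average. The prior matters too: when $\rho$ is just below $1/4$, the uniform prior loses a power of N that $\pi_s$ with small fixed s does not.

We have located the threshold exactly for the family of regular priors. For an individual prior, such as the uniform one, we have only the bounds $\rho_-$ and $\rho_+$, and the $\rho_-$ given by our proof may be very small. The weights (2) use the parameters of $\mathcal P$, and we do not claim that the cross-validated weights of [6] achieve the same rate. The lower bounds use a distribution with disconnected support, and they do not conflict with the finite sample findings of [6]. The best exponent for an individual prior and the case of more than two classes are left open.

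## Appendix

The constants $c,C>0$ do not depend on N or k, and they may change from line to line. We write $B(x,R)$ for a closed ball.

**Proof of Theorem 2.1 :** Let G be the prior law of $|\theta|$, and put

$$\ell(\theta)=(1+\theta)^{(k+y)/2}(1-\theta)^{(k-y)/2}=(1-\theta^2)^{k/2}e^{y\operatorname{artanh}\theta}.$$

With $A_\pm=\int\ell(\pm\theta)\,dG$, we have $\psi_k(y)=(A_+-A_-)/(A_++A_-)$. This is odd and strictly increasing in y. Put $A_0=\int(1-\theta^2)^{k/2}dG$. For $y\ge0$, we have $A_-\le A_0$ and $A_++A_-\ge2A_0$.

Write $t=\theta\sqrt k$. Regularity gives

$$ck^{-s/2}\le A_0\le Ck^{-s/2},\qquad G\{\tfrac14\le t\le\tfrac12\}\ge ck^{-s/2},\qquad \int te^{-t^2/8}dG\le Ck^{-s/2},$$

where the middle bound may require k to be large. For $\pi_s$ we have $dG=sk^{-s/2}t^{s-1}dt$. All three bounds then hold for every k with absolute constants, the last two with an extra factor s on the right.

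On $\{1/4\le t\le1/2\}$ we have $\ell(\theta)\ge\frac34e^{z/4}$. Hence $1-\psi_k(y)\le2A_0/A_+\le C_1e^{-z/4}$. Finitely many small k are absorbed into $C_1$, since $z\le\sqrt k$.

By Bernoulli's inequality, $\ell(\theta)-\ell(-\theta)\le2y\theta\,\ell(\theta)$. Since $\log(1+a)\le a-a^2/4$ on $(-1,1]$, we also have $\log\ell(\theta)\le zt-t^2/4\le2z^2-t^2/8$. Therefore

$$A_+-A_-\le2ze^{2z^2}\int te^{-t^2/8}dG,$$

which gives the second inequality. □

**Lemma 2.1 :** *Let the $\psi_k$ be odd and bounded by one, let $\omega$ be nonrandom, and let $\delta_0>0$. For each $\delta=2^{-j}\ge\delta_0$ with $j\ge1$, suppose there are an integer $K_\delta<N$ and a number $q_\delta$ with the following property. Whenever the first $K_\delta$ labels are independent with means at least $\delta/2$, the inequality*

$$\sum_{k\le K_\delta}\omega(k)\psi_k(T_k)>\sum_{k>K_\delta}\omega(k) \tag{3}$$

*fails with probability at most $q_\delta$. Then*

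$$\sup_{\mathcal P}E\,\mathcal E(f_\omega)\le C\delta_0^{1+\alpha}+C\sum_{\delta}\Big\{\big(K_\delta\delta^{2\rho}/N\big)^\gamma+\delta^{1+\alpha}\big(q_\delta+e^{-K_\delta/4}\big)\Big\}.$$

**Proof of Lemma 2.1 :** We first show that, for $h\le1$,

$$\mu\{x:\mu(B(x,h))<p\}\le C(p/h^d)^\gamma .$$

We may assume that $R=(h^d/p)^{1/(d+\nu)}\ge1$. Cover $B(0,R)$ by $C(R/h)^d$ sets of diameter at most h. Any of these sets that contains such a point x has mass less than p. The total mass is therefore at most $C(R/h)^dp+LR^{-\nu}$, as required.

Now consider the layer $\{\delta<|\eta|\le2\delta\}$, and take $h=(\delta/2L)^{1/\beta}$. Its points with $\mu(B(x,h))<2K_\delta/N$ contribute at most

$$C\delta\{K_\delta/(Nh^d)\}^\gamma\le C(K_\delta\delta^{2\rho}/N)^\gamma .$$

At any other point of the layer, the first $K_\delta$ neighbors lie in $B(x,h)$ except with probability $e^{-K_\delta/4}$, by Chernoff's bound. By symmetry, suppose $\eta(x)>0$. Given the distances, the labels of these neighbors are independent, and by (A2) their means are at least $\delta/2$. Inequality (3) then forces a correct decision.

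Finally, by (A1) the layer has mass at most $C\delta^\alpha$, and the points outside all the layers contribute at most $C\delta_0^{1+\alpha}$. □

**Proof of Theorem 2.2 :** (a) This is the standard hypercube argument (see [1], [11]). Let $\Delta=\frac12N^{-r^*/(1+\alpha)}$ if $\rho<1$, and $\Delta=\frac12$ otherwise. Put $h=\Delta^{1/\beta}$, $p=N^{-r^*}/(4\Delta)$ and $R=p^{-1/\nu}$.

In $B(0,R)\setminus B(0,3)$, place $M\asymp(R/h)^d$ balls of radius h with centers at least $4h$ apart. Give each ball uniform mass $p/M$ and $\eta=\pm\Delta$, with independent fair signs. Spread the remaining mass uniformly on $B(0,1)$, with $\eta=-1/2$. All these distributions belong to $\mathcal P$.

By (1), the Kullback–Leibler divergence between two laws of the sample that differ in one sign is at most

$$CN\Delta^2p/M\le CN^{1-r^*/\gamma}\Delta^{2-2\rho}\le C.$$

The two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$ [11, Chapter 2]. Hence every point in these balls is misclassified with probability at least c, and the average excess risk is at least $c\Delta p$.

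(b) Apply Lemma 2.1 with $\delta_0=N^{-r^*/(1+\alpha)}$ and $K_\delta=4K_1$, where $K_1=\lceil\delta^{-2}\log^3N\rceil$. By (1), $K_\delta<N$ for large N. By Hoeffding's inequality, except with probability $1/N$,

$$T_k\ge k\delta/2-2\sqrt{k\log N}\quad\text{for all }k\le K_\delta .$$

On this event, Theorem 2.1 gives $\psi_k(T_k)\ge-CN^{-2}\sqrt{\log N}$ for $k<K_1$, and $\psi_k(T_k)\ge1-o(1)$ for $K_1\le k\le K_\delta$. The latter range has weight at least $3/(4K_1)$, and the range $k>K_\delta$ has weight at most $1/(4K_1)$. So (3) holds, and we may take $q_\delta=1/N$.

There are $O(\log N)$ layers, and $(\delta^{2\rho-2}/N)^\gamma\le N^{-r^*}$ for each of them by (1). Since $r^*\le\gamma<1$, the result follows. □

**Construction of $P_0$ :** A *guarded ball* with center b, radius a, mass p and level $\lambda$ has two parts.

- Its *core* $B(b,a)$ carries mass p, and $\eta\le\lambda$ there.
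- Its *shell* $\{3a\le\|x-b\|\le5a\}$ carries uniform mass $2\cdot5^dp$, and $\eta=-\lambda$ there.

If a ball B either contains $B(b,5a)$ or has its center at distance at least $6a$ from b, then

$$\int_{B\cap B(b,5a)}(\eta+\lambda/3)\,d\mu\le0. \tag{4}$$

This is clear if B contains $B(b,5a)$ or misses the core. Otherwise, B contains the ball of radius a centered at distance $4a$ from b in the direction of the center of B. That ball lies in the shell and has mass at least $2p$. So the integral is at most $\frac43\lambda p-\frac23\lambda\cdot2p=0$.

Let $e_1$ be a unit vector. For each $i\ge i_0$ and each integer $1\le j\le i\nu/\alpha$, take a guarded ball of level $1/2$ with

$$\text{radius } a_i=2^i/i^2,\qquad \text{center }(2^i+12ja_i)e_1,\qquad \text{mass } p_i=c_*2^{-i\nu}/i^2.$$

Call it *district* $(i,j)$. Here $c_*$ makes the total mass one. We take $i_0\ge\alpha/\nu$ so large that $a_i\ge10$ and the balls of radius $6a_i$ about the centers have disjoint interiors.

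It remains to describe the core of district $(i,j)$. Put $\Delta=2^{-j}$ and $h=\Delta^{1/\beta}$. Divide the mass $p_i$ equally among $M\asymp(a_i/h)^d$ small guarded balls inside this core, counting their shells. They have radius h and level $\Delta$, and their centers are at least $12h$ apart. On each of their cores, which we call *islands*, $\mu$ is uniform and $\eta=\Delta$. This defines $P_0$.

Condition (A3) follows by summing over i. The core of district $(i,j)$ has $|\eta|\le t$ only if $2^{-i\nu}\le2^{-j\alpha}\le t^\alpha$, which gives (A1). Two support points with different values of $\eta$ are at least $2h$ apart if they lie in the same district core, and at least 1 apart otherwise. Hence $|\eta(x)-\eta(x')|\le2\|x-x'\|^\beta$ on the support, which gives (A2).

For fixed $u\ge0$ and $\sigma>(1+\alpha)u/2$, define

$$v=v(u,\sigma)=1-\frac\sigma\gamma+\rho u,\qquad w=\Big(\sigma-\frac u2\Big)\frac d\nu+\frac{ud}{2\beta}.$$

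Call the pair $(u,\sigma)$ *admissible* if, in addition, $v>u$. For large N, associate with it the district

$$j=\max\{1,\lceil\tfrac u2\log_2N\rceil\},\qquad i=\lceil\nu^{-1}(\sigma-\tfrac u2)\log_2N\rceil ,$$

and let A be the union of its islands. Then

$$\tfrac12N^{-u/2}\le\Delta\le N^{-u/2},\qquad \Delta\,\mu(A)=N^{-\sigma+o(1)},\qquad M=N^{w+o(1)}. \tag{5}$$

Since $v=1-(\sigma-u/2)-w$, the expected number of sample points in each island is $N^{v+o(1)}$, and $0<w<1$. Below, fractions of A are measured by $\mu$.

**Lemma 3.1 :** *Let $(u,\sigma)$ be admissible and $v'>v$. With probability tending to one, all but a fraction $1/N$ of the points $x\in A$ satisfy*

$$T_k(x)\le k\Delta+\sqrt k\log N\quad(k<N),\qquad T_k(x)\le-k\Delta/6\quad(N^{v'}\le k<N).$$

**Proof of Lemma 3.1 :** Fix $x\in A$. If $R\ge6h$, the average of $\eta$ over $B(x,R)$ is at most $-\Delta/3$. To see this, apply (4) to each small guarded ball in the district of x and to every other district, and note that $\eta=-1/2$ on the remaining shell. If $R<6h$, then $B(x,R)$ meets only the small guarded ball containing x, and the average is at most $\Delta$.

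Given the distance R to the $(k+1)$th neighbor, $T_k(x)$ is distributed as a sum of k independent signs whose mean is this average. For $k\ge N^{v'}$ and large N, Chernoff's bound gives $P(R<6h)\le e^{-k}$. By Hoeffding's inequality, the two assertions fail for a given k with probabilities at most $e^{-(\log N)^2/2}$ and $e^{-k}+e^{-k\Delta^2/72}$ respectively. As $v'>u$, both decrease faster than any power of N. Sum over k, integrate over A, and use Markov's inequality. □

The next lemma shows that unfavorable label sequences occur often enough to defeat all weights at once.

**Lemma 3.2 :** *Let $(u,\sigma)$ be admissible. Let $\theta_i\in[0,1/2]$, for $i<N^u$, satisfy $3\sum\theta_i^2\le J\log N+O(1)$, where $0\le2J<w$. Let Q be the law of independent labels with means $-\theta_i$, and let $\varphi_k$ be functions bounded by one in absolute value. The $\theta_i$ and $\varphi_k$ are nonrandom but may depend on N. Then, with probability tending to one, the following holds for all nonnegative vectors $\lambda$ simultaneously. The inequality*

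$$\sum_{k<N^u}\lambda(k)\varphi_k(T_k(x))\le\sum_{k<N^u}\lambda(k)\big\{E_Q\varphi_k(T_k)+\log^{-2}N\big\}$$

*is satisfied on a fraction at least $cN^{-J}\log^{-4}N$ of A.*

**Proof of Lemma 3.2 :** Since $v>u$, with probability tending to one every island contains at least $N^u$ sample points. Condition on such sample locations. For $x\in A$, the neighbors of rank less than $N^u$ then lie in the island of x. All labels in the islands are independent with mean $\Delta$.

Let $Z(x)$ be the likelihood ratio of Q to this law, evaluated at the ordered labels of these neighbors. As $N^u\Delta^2\le1$ and $\Delta\le1/2$,

$$EZ(x)^2=\prod_i\Big\{1+\frac{(\theta_i+\Delta)^2}{1-\Delta^2}\Big\}\le C'N^J$$

for a constant $C'$. Put $\iota=\log^{-2}N$, $D=6C'N^J/\iota$ and $\tilde Z=Z\,I\{Z\le D\}$. Also put

$$g_k(x)=\varphi_k(T_k(x))-E_Q\varphi_k(T_k)-\iota .$$

We have $|g_k|\le3$ and $Q(Z>D)\le EZ^2/D\le\iota/6$. Hence $E\{\tilde Z(x)g_k(x)\}\le-\iota/2$.

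The average of $\tilde Zg_k$ over A is a mean of M independent variables in $[-3D,3D]$, one for each island. By Hoeffding's inequality, it is at most $-\iota/4$ for all $k<N^u$, except with probability

$$N\exp\{-M\iota^2/(288D^2)\}.$$

This tends to zero because $2J<w$.

On this event, take any $\lambda\ne0$ and normalize it to have sum one. The function $\tilde Z\sum_k\lambda(k)g_k$ is at least $-3D$, and its average over A is at most $-\iota/4$. So it is negative on a fraction at least $\iota/(12D)$ of A. The case $\lambda=0$ is trivial. □

**Proof of Theorem 3.1 :** For the upper bound, use Lemma 2.1 with $K_\delta=k$, $\delta_0=k^{-1/2}$ and $q_\delta=e^{-k\delta^2/8}$. Since $\rho>0$, it gives the bound $C\{k^{-(1+\alpha)/2}+(k/N)^\gamma\}$. This is $O(N^{-r(0)})$ by (1).

For the lower bound, normalize $\sum\omega(k)=1$. Write $\kappa=\kappa(0)$ and fix a small $\delta>0$. The events used in the two cases below do not depend on $\omega$.

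*Case 1: the weight on $k<N^{\kappa+\delta}$ is at most $1/20$.* The pair $(0,r(0))$ is admissible, with $v=\kappa$ and $\Delta=1/2$. By Lemma 3.1, on all but a fraction $1/N$ of A,

$$\sum_k\omega(k)\frac{T_k}k\le\frac1{20}-\frac{19}{20}\cdot\frac1{12}<0 .$$

Since $\eta>0$ on A, (5) gives $\mathcal E(f_\omega)\ge N^{-r(0)-o(1)}$.

*Case 2: that weight exceeds $1/20$.* Take $u=\kappa+2\delta$ and $\sigma=(1+\alpha)(\kappa+3\delta)/2$. As $\delta\to0$, we have $v\to(1+\rho)\kappa>\kappa$, so the pair is admissible for small $\delta$. Use Lemma 3.2 with

$$\theta_i=\delta/\sqrt i,\qquad J=3\delta^2,\qquad \lambda(k)=\omega(k)/\sqrt k,$$

and with $\varphi_k(y)$ equal to $y/(2\sqrt k\log N)$ truncated to $[-1,1]$. The condition $2J<w$ holds for small $\delta$.

Under Q, the mean of $T_k/\sqrt k$ lies in $[-2\delta,-\delta]$. By Hoeffding's inequality, the effect of the truncation on $E_Q\varphi_k$ decreases faster than any power of N. Thus $E_Q\varphi_k+\log^{-2}N\le-\delta/(4\log N)$ for large N. Also, at the points covered by Lemma 3.1, there is no truncation from above for $k<N^u$. Hence, on a fraction $N^{-J-o(1)}$ of A,

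$$\sum_{k<N^u}\omega(k)\frac{T_k}k\le-\frac\delta2\sum_{k<N^u}\frac{\omega(k)}{\sqrt k}\le-\frac\delta{40}N^{-(\kappa+\delta)/2},$$

while Lemma 3.1 gives

$$\sum_{k\ge N^u}\omega(k)\frac{T_k}k\le2N^{-(\kappa+2\delta)/2}\log N .$$

The total is negative for large N, so $\mathcal E(f_\omega)\ge N^{-\sigma-J-o(1)}$. Finally, $\sigma+J\to r(0)$ as $\delta\to0$. □

Sums with weights of order $1/k$ are familiar from the almost sure central limit theorem, whose large deviations were studied in [7] and [8]. We need a finite sample bound that tracks the slope, and we prove it directly.

**Lemma 3.3 :** *Let $T_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent fair signs. Let $\psi_k$ be odd with $|\psi_k(y)|\le\varepsilon|y|/\sqrt k$. Let $b_1,\dots,b_n\ge0$ satisfy $b_k\le b_i(k/i)^{1/4}$ for $i\le k$. There are absolute constants $c_0,C_0>0$ such that, if $\varepsilon\max b_k\le c_0$, the symmetric variable $F=\sum_{k\le n}b_k\psi_k(T_k)/k$ satisfies*

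$$\log Ee^{F}\le C_0\,\varepsilon^2\sum_{k\le n}b_k^2/k .$$

**Proof of Lemma 3.3 :** Let $E_i$ denote expectation given $\xi_1,\dots,\xi_{i-1}$. As $EF=0$, its martingale decomposition is $F=\sum\xi_iD_i$, where $D_i=E_i(\xi_iF)$. For $k\ge i$, put $l=k-i+1$. Exchangeability and the Cauchy–Schwarz inequality give

$$|E_i\{\xi_i\psi_k(T_k)\}|=\frac1l\,|E_i\{(T_k-T_{i-1})\psi_k(T_k)\}|\le\frac\varepsilon{\sqrt k}\Big(\frac{|T_{i-1}|}{\sqrt l}+1\Big).$$

Multiplying by $b_k/k\le b_ii^{-1/4}k^{-3/4}$ and summing over $k\ge i$, we obtain

$$|D_i|\le C\varepsilon b_i\big(|T_{i-1}|/i+i^{-1/2}\big).$$

Put $V=\varepsilon^2\sum b_i^2/i$. Then $2\sum D_i^2\le CV+\xi'\Gamma\xi$, where $\Gamma$ is the nonnegative definite matrix of the quadratic form $C\varepsilon^2\sum b_i^2T_{i-1}^2/i^2$. Its trace is at most $CV$. Hardy's inequality states that $\sum(T_i/i)^2\le4\sum\xi_i^2$ for all real $\xi_i$. So $\|\Gamma\|\le1/4$ if $c_0$ is small enough.

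For an independent standard normal vector U, the inequality $\cosh a\le e^{a^2/2}$ gives

$$Ee^{\xi'\Gamma\xi}=Ee^{\sqrt2\,U'\Gamma^{1/2}\xi}\le Ee^{U'\Gamma U}=\det(\mathrm{Id}-2\Gamma)^{-1/2}\le e^{2\operatorname{tr}\Gamma}.$$

The same inequality gives $E\exp(2F-2\sum D_i^2)\le1$. By Cauchy–Schwarz, $Ee^F\le\{E\exp(2\sum D_i^2)\}^{1/2}\le e^{C_0V}$. □

**Proof of Theorem 3.2 :** Write $\varepsilon=\varepsilon(\pi)$ and $c'=\frac14\min\{c_0,C_0^{-1/2}\}$. We choose $m\in(0,1/2)$, $a\in(0,1/4)$ and $\tau\in[1/2,1)$ such that

$$g:=1-2(a/\tau)^m>0,\qquad \varepsilon m(2+\alpha)\le c'g\sqrt{1-2m}. \tag{6}$$

This is always possible: take m small, $\tau=1/2$ and $a=\frac124^{-1/m}$, so that $g=1/2$. Moreover, any prescribed $a<1/4$ is possible once $\varepsilon$ is small. For this, take $\tau>4a$ and then m close enough to $1/2$ to make $g>0$. We show that any $\rho_-\in(0,a)$ has the stated property. Since $\varepsilon(\pi_s)\to0$, this also proves the last assertion of the theorem.

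Let $H_0$ be a large constant, and apply Lemma 2.1 with $\delta_0=(e^{H_0}/K)^{1/2}$. For a layer $\delta$, put

$$H=\log(K\delta^2)\in[H_0,\log K],\qquad K_1=\lceil Ke^{-\tau H}\rceil,\qquad K_\delta=\lceil Ke^{-aH}\rceil .$$

Comparison with an integral gives

$$\sum_{k\ge K_1}\omega(k)=(\tau H)^m+O(1),\qquad \sum_{k>K_\delta}\omega(k)=(aH)^m+O(1).$$

Suppose that the first $K_\delta$ labels are independent with means at least $\delta/2$.

*The scales $k\ge K_1$.* The sequence $\exp\{-\frac\delta4(T_k-ET_k)-k\delta^2/32\}$ is a supermartingale. By its maximal inequality, $T_k\ge k\delta/4$ for all $K_1\le k\le K_\delta$, except with probability at most

$$e^{-K_1\delta^2/32}\le\exp\{-e^{(1-\tau)H}/32\}.$$

On this event, $T_k/\sqrt k\ge\frac14e^{(1-\tau)H/2}$ throughout the range. If $H_0$ is large, Theorem 2.1 gives $\psi_k(T_k)\ge1-g/4$ there, and so

$$\sum_{K_1\le k\le K_\delta}\omega(k)\psi_k(T_k)-\sum_{k>K_\delta}\omega(k)\ge\tfrac34g(\tau H)^m-O(1)>\tfrac12g(\tau H)^m .$$

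*The scales $k<K_1$.* Put $F=\sum_{k<K_1}\omega(k)\psi_k(T_k)$. By monotonicity, its lower tail is bounded by that for fair signs. In this range $\log(K/k)>\tau H\ge3$. Hence $b(k)=k\omega(k)$ satisfies the growth condition of Lemma 3.3, and

$$b(k)\le m(\tau H)^{m-1},\qquad \sum_{k<K_1}\frac{b(k)^2}k\le\frac{2m^2(\tau H)^{2m-1}}{1-2m}.$$

Apply that lemma with $b_k=4(2+\alpha)g^{-1}(\tau H)^{1-m}b(k)$. By (6), $\varepsilon\max b_k\le4c'\le c_0$. Markov's inequality and (6) then give

$$P\{F\le-\tfrac12g(\tau H)^m\}\le\exp\{-2(2+\alpha)\tau H+32C_0c'^2\tau H\}\le e^{-(1+\alpha)H}.$$

*Summing over layers.* We have shown that (3) holds with $q_\delta\le Ce^{-(1+\alpha)H}$. The term $e^{-K_\delta/4}$ obeys the same bound, since $K_\delta\ge K^{3/4}$. Using $\delta^2=e^H/K$ and $\delta^{2\rho}\le\delta^{2t}$, Lemma 2.1 bounds the risk by

$$CK^{-(1+\alpha)/2}\Big\{1+\sum_He^{-(1+\alpha)H/2}\Big\}+C\Big(\frac{K^{1-t}}N\Big)^\gamma\sum_He^{-\gamma(a-t)H}.$$

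The values of H are positive and spaced $\log4$ apart, and $t<a$. So both sums are bounded. By (1), both terms are $O(N^{-r(t)})$. □

**Proof of Theorem 3.3 :** *Step 1: a small drift moves the score.* We claim that there is $c_1\in(0,1]$, depending only on $(\psi_k)$, with the following property. If $0<b\le1/2$ and the first k labels are independent with means at most $-b/\sqrt k$, then

$$E\psi_k(T_k)\le-c_1b. \tag{7}$$

By monotonicity, we may take all the means equal to $-b/\sqrt k$. Pairing y with $-y$ gives

$$-E\psi_k(T_k)\ge\sum_{y>0}\psi_k(y)P(T_k=-y)\big(1-e^{-2by/\sqrt k}\big).$$

Choose $z\ge1$ such that $\psi_k(y)\ge1/2$ whenever $y\ge z\sqrt k$. The sum is then at least $b/2$ times the probability that $T_k\le-z\sqrt k$ for fair signs. By the central limit theorem, this probability is bounded below for large k. For the finitely many remaining k, use the term $y=k$. This proves (7).

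Let $n_0$ be the least integer exceeding $3072/c_1^2$, and define $\rho_+=\frac142^{-1/n_0}$. Suppose $\rho\ge\rho_+$, and let n be the least integer exceeding $1536\max\{2,\beta/d\}/c_1^2$. If $\rho\le1/4$, then $\beta/d<2$ and $n=n_0$. So in all cases

$$(4\rho)^{l-n}\le2\qquad(0\le l<n). \tag{8}$$

*Step 2: a chain of scales.* For a small $\delta>0$, put

$$\sigma=r^*-\delta,\qquad u_0=0,\qquad u_{l+1}=v(u_l,\sigma)+\delta .$$

Then $u_{l+1}-u_l=(1-\sigma/\gamma+\delta)\rho^l$. By (1), as $\delta\to0$, $u_l$ tends to $\kappa^*(1-\rho^l)$ if $\rho<1$, and to 0 if $\rho\ge1$. In both cases, for small $\delta$ and all $l\le n$, we have $\sigma>(1+\alpha)u_l/2$ and $u_{l+1}-u_l>\delta$. So the pairs $(u_l,\sigma)$ are admissible.

Normalize $\sum\omega(k)=1$, and put

$$W_l=\sum_{k\ge N^{u_l}}\omega(k),\qquad \zeta=2^{-n}/n .$$

We use Lemmas 3.1 and 3.2 finitely many times, on events that do not depend on $\omega$.

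*Step 3: weights that decay slowly.* Suppose $W_l\le2W_{l+1}-\zeta$ for some $l<n$, and consider the pair $(u_l,\sigma)$. Use Lemma 3.2 with $\theta_i=0$, $J=0$, $\varphi_k=\psi_k$ and $\lambda=\omega$, so that $E_Q\psi_k=0$. Use Lemma 3.1 with $v'=u_{l+1}$. By saturation, it gives $\psi_k(T_k)\le-1+o(1)$ uniformly for $k\ge N^{u_{l+1}}$. Hence, on a fraction $N^{-o(1)}$ of A,

$$\sum_k\omega(k)\psi_k(T_k)\le o(1)+(W_l-W_{l+1})-W_{l+1}\le-\zeta+o(1)<0 .$$

By (5), $\mathcal E(f_\omega)\ge N^{-r^*+\delta-o(1)}$.

*Step 4: weights that decay quickly.* Otherwise, $W_l-\zeta>2(W_{l+1}-\zeta)$ for all $l<n$. It follows that

$$W_l-W_{l+1}>W_{l+1}-\zeta\ge2^{n-l-1}(W_n-\zeta).$$

Put $b_l=8\cdot2^{l-n}/(c_1n)\le1/2$ for $l<n$, and let $S=c_1\sum_{l<n}b_l(W_l-W_{l+1})$. The last display gives $S\ge4(W_n-\zeta)$. Since $b_l\ge b_0$, we also have $S\ge8\zeta(1-W_n)$. Averaging these two bounds and using $4\zeta\le1$, we get

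$$S\ge W_n+2\zeta. \tag{9}$$

For $i<N^{u_n}$, define

$$\theta_i=\max\Big\{\frac{b_l}{\sqrt{\max\{i,N^{u_l}\}}}\;:\;l<n,\ i<N^{u_{l+1}}\Big\}.$$

If $N^{u_l}\le k<N^{u_{l+1}}$, then $\theta_i\ge b_l/\sqrt k$ for all $i\le k$. So (7) gives

$$\sum_{k<N^{u_n}}\omega(k)E_Q\psi_k(T_k)\le-S .$$

Bounding each squared maximum by the sum of squares gives $3\sum\theta_i^2\le J\log N+O(1)$, where

$$J=3\sum_{l<n}b_l^2(u_{l+1}-u_l).$$

We apply Lemma 3.2 to the pair $(u_n,\sigma')$, where $\sigma'=r^*(1-\frac12\min\{\rho,1\}^n)$. For small $\delta$ we have $(1+\alpha)u_n/2<\sigma'<\sigma$, so this pair is admissible. We must check that $2J<w$ and $\sigma'+J<r^*$ for small $\delta$.

If $\rho\ge1$, then $J\to0$ and $w\to\sigma'd/\nu>0$ as $\delta\to0$, so both inequalities hold. If $\rho<1$, then (8) gives

$$\lim_{\delta\to0}J=\frac{192\,\kappa^*(1-\rho)\rho^n}{c_1^2n^2}\sum_{l<n}(4\rho)^{l-n}\le\frac{384\,\kappa^*(1-\rho)\rho^n}{c_1^2n}.$$

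By the choice of n and the bound $\kappa^*\le2r^*$, this limit is less than $r^*\rho^n/4$. Hence $\sigma'+J<r^*$. The limit is also less than $\kappa^*(1-\rho)d/(4\beta)$, whereas

$$w\ge\frac{u_nd}{2\beta}\to\frac{\kappa^*(1-\rho^n)d}{2\beta}.$$

Hence $2J<w$.

Fix such a $\delta$. By Lemma 3.2 with $\varphi_k=\psi_k$ and $\lambda=\omega$, and by (9), on a fraction $N^{-J-o(1)}$ of A we have

$$\sum_k\omega(k)\psi_k(T_k)\le-S+\log^{-2}N+W_n<0 .$$

Thus $\mathcal E(f_\omega)\ge N^{-\sigma'-J-o(1)}$. Steps 3 and 4 cover all weights, so the theorem holds for any positive $c<\min\{\delta,\;r^*-\sigma'-J\}$. □
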